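# How Many Common Variables Does D-CCA Need? A Sharp Count for Any Number of Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition-based canonical correlation analysis (D-CCA) splits two signals into common parts with one shared span and distinctive parts that are uncorrelated with each other. Unlike factor analysis, it lets the common parts correlate with the distinctive ones. We ask how few common variables such a decomposition needs, for any number $K$ of datasets with signal ranks $r_1\ge\dots\ge r_K$. For two datasets, the answer is half the number of nonzero canonical correlations, rounded up. In general, $\lceil (r_2+\dots+r_K)/2\rceil$ variables always suffice to make all distinctive parts pairwise uncorrelated. With one variable fewer, the distinctive parts remain nearly collinear on an open set of covariance matrices. We determine every value that the minimum takes on a set of positive measure, and every rank profile to which the D-CCA constraints extend. For equal ranks, the constraints are solvable almost always with three datasets, sometimes with four, and almost never with five or more.

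*Keywords:* common structure, distinctive structure, inertia, Ledermann bound, typical rank.

## 1 Introduction

When several types of data are recorded on the same objects, a basic task is to separate what they share from what is specific to each. A standard model writes the observation from the $k$-th dataset as

$$y_k=x_k+e_k=c_k+d_k+e_k,\qquad k=1,\dots,K,\tag{1}$$

where $x_k$ is a low-rank signal, $c_k$ and $d_k$ are its common and distinctive parts, and $e_k$ is noise. Methods such as JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) make the common parts orthogonal to the distinctive parts. D-CCA (Shu, Wang and Zhu, 2020) drops that requirement. It works in the space $\mathcal L_0^2$ of centered random variables, with covariance as the inner product, and imposes the case $K=2$ of

$$\operatorname{span}(c_1)=\dots=\operatorname{span}(c_K),\tag{2}$$

$$\operatorname{span}(d_j)\perp\operatorname{span}(d_k)\quad\text{for all }j\ne k,\tag{3}$$

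$$\operatorname{span}(x_1,\dots,x_K)=\operatorname{span}(c_1,\dots,c_K,d_1,\dots,d_K).\tag{4}$$

The dimension of the space in (2) may not exceed the smallest signal rank. D-CCA meets these constraints with one common variable for each nonzero canonical correlation.

Its authors left the case $K\ge3$ for future work, and later methods change the constraints. D-GCCA (Shu, Qu and Zhu, 2022) handles any $K$, but guarantees only one orthogonal pair of distinctive variables at each stage of a generalized CCA. D-CDLF (Shu, 2024) obtains further orthogonality for two datasets by giving up (4). We study a question that this work does not appear to raise: *how many common variables must be subtracted to achieve (3)?* Its answer also decides when (2)–(4) can be solved for $K\ge3$.

The corresponding question in factor analysis, where common and distinctive parts are uncorrelated, is classical. For $K$ scalar variables, as many as $K-1$ factors can be necessary (Guttman, 1958). Almost every covariance matrix needs at least the number given by the Ledermann bound (Ledermann, 1937; Shapiro, 1982). The number of eigenvalues of the correlation matrix above one is another lower bound (Guttman, 1954). None of these counts carries over to (2)–(4).

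A toy example shows why. Let $(z_{11},z_{21})$ and $(z_{12},z_{22})$ be two pairs of standardized canonical variables, with correlations $\rho_1,\rho_2\in(0,1]$. The first subscript labels the dataset. Put

$$w=z_{21}+z_{12},\qquad d_1=(z_{11}-\rho_1w,\ z_{12})^\top,\qquad d_2=(z_{21},\ z_{22}-\rho_2w)^\top.\tag{5}$$

Then

$$\operatorname{cov}(d_1,d_2)=\begin{bmatrix}\rho_1-\rho_1&-\rho_1\rho_2-\rho_1\rho_2+2\rho_1\rho_2\\0&\rho_2-\rho_2\end{bmatrix}=0 .$$

Thus (2)–(4) hold, and one common variable has cancelled two canonical correlations.

We show that this factor of two is general and cannot be improved. The minimum count is given by an inertia formula, and its worst case is half that of factor analysis. A closed-form decomposition attains this count with all pairs of distinctive parts orthogonal. We then find all typical values of the count and classify the rank profiles for which (2)–(4) are solvable. Finally, we show that either of two natural requirements removes the saving in the worst case, and that D-CCA is optimal under each.

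Section 2 defines the count and gives the sharp bound. Section 3 treats typical values and solvability, Section 4 the additional requirements, and Section 5 the remaining questions. Proofs are collected in the supplementary material.

Throughout, $\operatorname{span}(v)$ is the span of the entries of a random vector $v$. We let $r_k=\dim\operatorname{span}(x_k)$, with $K\ge2$, $r_1\ge\dots\ge r_K\ge1$ and $N=\sum_kr_k$. Vectors and matrices are partitioned according to these ranks. The set of positive definite $N\times N$ matrices is $\mathcal P$, equipped with Lebesgue measure. The space of block diagonal symmetric matrices is $\mathcal D$, and $\mathcal D_+$ is its positive semidefinite cone. The numbers of positive and negative eigenvalues of a symmetric matrix $M$ are $n_+(M)$ and $n_-(M)$. We say that $M$ *vanishes on* a subspace $U$ if $u^\top Mu=0$ for all $u\in U$. The $j$-th canonical correlation of $v_1$ and $v_2$ is $\rho_j(v_1,v_2)$, taken to be zero beyond the rank of their cross-covariance.

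## 2 The Minimum Number of Common Variables

### 2.1 Definition

Let the entries of $z_k$ be a basis of $\operatorname{span}(x_k)$. Stack these vectors into $z\in\mathbb R^N$ and let $\Sigma=\operatorname{cov}(z)$. We use three terms.

- A *splitting* is an identity $z=c+d$ with entries in $\mathcal L_0^2$. Its *size* is $\dim\operatorname{span}(c)$.
- A *decomposition* is a splitting that satisfies (3) and (4).
- A decomposition is *fully shared* if it also satisfies (2).

Let $L^*(\Sigma)$ be the smallest size of a decomposition.

Passing from $x_k$ to $z_k$ does not change this minimum. Indeed, $x_k=\beta_kz_k$ with $\beta_k$ of full column rank. Multiplication by $\beta_k$, or by a left inverse of it, transfers decompositions without enlarging any span.

### 2.2 Two datasets

Write $\rho_j=\rho_j(x_1,x_2)$ and $r_{12}=\operatorname{rank}\operatorname{cov}(x_1,x_2)$. The first theorem gives the exact effect of $L$ common variables on the canonical correlations.

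**Theorem 1** (Two correlations per variable)**.** *Let $K=2$. Every splitting of size at most $L$ satisfies*

$$\rho_j(d_1,d_2)\ge\rho_{j+2L}\quad\text{for all }j\ge1 .$$

*For each $L\le\lceil r_{12}/2\rceil$, some splitting of size $L$ satisfies (2) and (4) and gives equality for all $j$. Hence $L^*(\Sigma)=\lceil r_{12}/2\rceil$, and a fully shared decomposition attains it.*

### 2.3 Any number of datasets

Define

$$h=\left\lceil\frac{N-r_1}{2}\right\rceil .$$

**Theorem 2** (Inertia formula and upper bound)**.**

*(i) For $\Sigma\in\mathcal P$,*

$$L^*(\Sigma)=\min_{\Psi\in\mathcal D_+}\max\{n_+(\Sigma-\Psi),\ n_-(\Sigma-\Psi)\}.\tag{6}$$

*(ii) For every $\Sigma$, singular or not, $L^*(\Sigma)\le h$.*

*(iii) There is an explicit smooth map $T_h:\mathcal P\to\mathbb R^{N\times N}$ such that $d=T_h(\Sigma)z$ defines a decomposition of size $h$ with $\operatorname{cov}(d)\succ0$.*

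In (6), $\Psi$ plays the role of $\operatorname{cov}(d)$. Factor analysis requires $\Sigma-\Psi\succeq0$ and spends one factor on each positive eigenvalue. Its worst case is $N-r_1$ factors, as the proof of Theorem 6 shows. Here one variable removes a positive and a negative eigenvalue together.

The construction rests on one formula. Suppose that $\Sigma,\Psi\succ0$, that $B$ has full column rank, and that $\Sigma-\Psi$ vanishes on $\ker B^\top$. Set

$$c=B\left\{\Gamma B^\top\Psi^{-1}-\Gamma^{1/2}\Delta^{1/2}B^\top\Sigma^{-1}\right\}z,\tag{7}$$

where $\Gamma=(B^\top\Psi^{-1}B)^{-1}$ and $\Delta=(B^\top\Sigma^{-1}B)^{-1}$. Then $\operatorname{cov}(z-c)=\Psi$. For two standardized variables with correlation $\rho\in(0,1)$, the choices $\Psi=(1-\rho)I$ and $B=(1,1)^\top$ return the D-CCA common variable.

The bound $h$ is sharp even if we accept approximate orthogonality and abandon (4). To state this, we measure the remaining dependence by the minimum-variance criterion of Kettenring (1971),

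$$\alpha(d)=\min\frac{\operatorname{var}(v_1+\dots+v_K)}{\operatorname{var}(v_1)+\dots+\operatorname{var}(v_K)},$$

where the minimum is over $v_k\in\operatorname{span}(d_k)$, not all zero. It equals one under (3), and zero when the distinctive spaces are linearly dependent.

**Theorem 3** (Sharpness)**.** *For any ranks and any $\varepsilon\in(0,1)$, there is a nonempty open subset of $\mathcal P$ on which every splitting of size $L<h$ satisfies*

$$\alpha(d)\le\varepsilon^{s},\qquad s=\left\lfloor\frac{N-2L-1}{r_1}\right\rfloor\ge1 .$$

*In particular, $L^*=h$ on this set.*

On this set, the best attainable $\alpha(d)$ jumps from at most $\varepsilon$ to exactly one when the size goes from $h-1$ to $h$. The lower bound allows common variables that are nonlinear in the signals or use auxiliary randomness. Its proof adapts the mechanism behind eigenvalue decay under displacement structure (Penzl, 2000; Beckermann and Townsend, 2017).

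### 2.4 Estimation

The smoothness of $T_h$ lets the decomposition inherit the rate of any initial estimator of the signal scores. Let $Z$ be the $N\times n$ sample matrix of $z$, and let $\widehat Z$ estimate it. Put $\widehat\Sigma=n^{-1}\widehat Z\widehat Z^\top$, $D=T_h(\Sigma)Z$ and $\widehat D=T_h(\widehat\Sigma)\widehat Z$.

**Corollary 1.** *Fix $\Sigma\in\mathcal P$. Suppose that $n^{-1/2}\|\widehat Z-Z\|_F$ and $\|n^{-1}ZZ^\top-\Sigma\|_F$ are $O_P(\delta_n)$, where $\delta_n\to0$. With probability tending to one, $\widehat D$ is defined, $\operatorname{rank}(\widehat Z-\widehat D)=h$, and $\widehat D_j\widehat D_k^\top=0$ for all $j\ne k$. Moreover,*

$$n^{-1/2}\|\widehat D-D\|_F=O_P(\delta_n).$$

*For $\Sigma$ outside a closed null set, $\mathbb P\{L^*(\widehat\Sigma)=L^*(\Sigma)\}\to1$.*

## 3 Typical Values and Solvability of the D-CCA Constraints

Call an integer $\ell$ *typical* if $\{\Sigma\in\mathcal P:L^*(\Sigma)=\ell\}$ has positive measure.

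Call an integer $m\ge0$ *admissible* if $\mathbb R^m$ has subspaces $\mathcal V_1,\dots,\mathcal V_K$, with $\dim\mathcal V_k\le r_k$, such that no nonzero quadratic form vanishes on all of them. Let $\nu$ be the largest admissible integer. It depends only on the ranks. Proposition S.1 shows that

- $\nu=r_1$ if $K=2$, and $\nu=\max(r_1,\lceil N/2\rceil)$ if $K=3$;
- $\nu\le\nu_0:=\max\{m:m(m+1)\le\sum_kr_k(r_k+1)\}$, with equality when $\nu_0\ge r_1+r_2$.

These formulas cover all equal-rank cases. The remaining values of $\nu$ can be read from Theorem 4.3 of Carlini, Catalisano and Geramita (2012).

**Theorem 4** (Typical values)**.** *The typical values of $L^*$ are exactly the integers $\ell$ with*

$$\left\lceil\frac{N-\nu}{2}\right\rceil\le\ell\le\left\lceil\frac{N-r_1}{2}\right\rceil .$$

The lower endpoint follows the dimension argument of Shapiro (1982), and the absence of gaps follows an idea of Bernardi, Blekherman and Ottaviani (2018). For scalar signals, the lower endpoint is half the Ledermann bound, rounded up. For $K$ datasets of a fixed rank $r$, both endpoints are asymptotic to $Kr/2$ as $K$ grows.

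Table 1: Typical values of $L^*$ when every dataset has rank $r$.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=10$ |
|---|---|---|---|---|---|
| $r=1$ | 1 | 1 | 1–2 | 2 | 3–5 |
| $r=2$ | 1 | 2 | 2–3 | 3–4 | 7–9 |
| $r=4$ | 2 | 3–4 | 4–6 | 6–8 | 14–18 |

A fully shared decomposition has size at most $r_K$. Table 1 suggests that this budget runs out between four and five datasets. The next theorem gives the classification for all ranks.

**Theorem 5** (Solvability)**.** *Let $\mathcal F$ be the set of $\Sigma\in\mathcal P$ that admit a fully shared decomposition.*

*(i) If $K=2$, or if $K=3$ and $r_2=r_3$, then $\mathcal F$ has full measure. In the second case it contains every $\Sigma\in\mathcal P$ with $\operatorname{rank}\Sigma_{13}=r_3$.*

*(ii) Both $\mathcal F$ and its complement contain nonempty open sets in the following two cases:*

- *$K=3$, $r_2>r_3$ and $r_1+r_2\le3r_3+1$;*
- *$K=4$ and $r_2=r_3=r_4\ge r_1-1$.*

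*(iii) In every other case, including all cases with $K\ge5$, the set $\mathcal F$ has measure zero.*

*The same statements hold for the larger set $\{\Sigma\in\mathcal P:L^*(\Sigma)\le r_K\}$.*

For three datasets of equal rank, no weakening of (2)–(4) is therefore needed outside a null set, and the proof gives an explicit solution. From four datasets onward, any general method must weaken them, as D-GCCA does. From five onward, they define a lower-dimensional covariance model.

## 4 Contractive and Equivariant Decompositions

Example (5) has two features that D-CCA avoids. Some linear combinations have larger variance in $d_1$ than in $z_1$, and the result depends on the signs chosen for the canonical pairs. We now determine what it costs to exclude these features.

Call a decomposition *contractive* if $\operatorname{cov}(d_k)\preceq\operatorname{cov}(z_k)$ for all $k$. Let $L^\circ(\Sigma)$ be the smallest size of a contractive decomposition. Take each $z_k$ to be orthonormal, and let $\kappa$ be the number of eigenvalues of $\Sigma$ greater than one.

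**Theorem 6** (Contractive decompositions)**.** *For $\Sigma\succ0$,*

$$\kappa\le L^\circ(\Sigma)\le\min\bigl\{N-r_1,\ \max(\kappa,\lfloor N/2\rfloor)\bigr\}.$$

*The value $N-r_1$ is taken on a nonempty open set. For $K=2$, we have $L^\circ(\Sigma)=r_{12}$, and D-CCA attains it.*

The lower bound is Guttman's (1954) argument. Here it is exact whenever $\kappa\ge\lfloor N/2\rfloor$. The upper bound uses the classical fact that an ellipsoid has a spherical section of half its dimension (Matoušek, 2002, Chapter 14).

A *rule* is a map $T:\mathcal P\to\mathbb R^{N\times N}$ such that $d=T(\Sigma)z$ always defines a decomposition. Its size at $\Sigma$ is $\operatorname{rank}\{I-T(\Sigma)\}$. It is *equivariant* if

$$T(M\Sigma M^\top)=MT(\Sigma)M^{-1}$$

for every invertible $M$ that changes bases within datasets and permutes datasets of equal rank. D-CCA is equivariant by Theorem 2 of Shu, Wang and Zhu (2020), which shows that it does not depend on the choice of canonical variables.

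**Theorem 7** (Equivariant rules)**.**

*(i) For $K=2$, every equivariant rule has size at least $r_{12}$ at every $\Sigma$.*

*(ii) If all ranks equal $r$, every equivariant rule has size at least $2(K-1)\lfloor r/2\rfloor$ at some $\Sigma$. If the rule is continuous, this holds on a nonempty open set.*

For even $r$, the bound in (ii) equals $2h$. For $K=3$ and $r\ge2$, it exceeds $r$. So although three such datasets almost always have a fully shared decomposition, every continuous equivariant rule misses it on an open set.

## 5 Discussion

Allowing common and distinctive parts to correlate halves the worst-case number of common variables. The D-CCA constraints extend almost everywhere to three datasets of equal rank, and no further. D-CCA itself is not minimal under those constraints alone, but it is minimal among contractive decompositions and among equivariant rules.

These results concern what is attainable. A smallest decomposition depends on arbitrary choices and need not be the easiest to interpret. Structured models, such as exact factor models with few factors, can also lie inside the null sets of Theorems 4 and 5.

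Two questions remain. We have no efficient algorithm for the minimization in (6) when $K\ge3$, although the decomposition of size $h$ requires no optimization. Also, for $K\ge3$, Theorem 6 need not determine the contractive count when $\kappa<\lfloor N/2\rfloor$.

## References

Beckermann, B. and Townsend, A. (2017), "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, 38, 1227–1248.

Bernardi, A., Blekherman, G., and Ottaviani, G. (2018), "On real typical ranks," *Bollettino dell'Unione Matematica Italiana*, 11, 293–307.

Carlini, E., Catalisano, M. V., and Geramita, A. V. (2012), "Subspace arrangements, configurations of linear spaces and the quadrics containing them," *Journal of Algebra*, 362, 70–83. Theorem numbers refer to arXiv:0909.3802.

Feng, Q., Jiang, M., Hannig, J., and Marron, J. S. (2018), "Angle-based joint and individual variation explained," *Journal of Multivariate Analysis*, 166, 241–265.

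Guttman, L. (1954), "Some necessary conditions for common-factor analysis," *Psychometrika*, 19, 149–161.

Guttman, L. (1958), "To what extent can communalities reduce rank?" *Psychometrika*, 23, 297–308.

Haynsworth, E. V. (1968), "Determination of the inertia of a partitioned Hermitian matrix," *Linear Algebra and Its Applications*, 1, 73–81.

Kettenring, J. R. (1971), "Canonical analysis of several sets of variables," *Biometrika*, 58, 433–451.

Ledermann, W. (1937), "On the rank of the reduced correlational matrix in multiple-factor analysis," *Psychometrika*, 2, 85–93.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013), "Joint and individual variation explained (JIVE) for integrated analysis of multiple data types," *Annals of Applied Statistics*, 7, 523–542.

Matoušek, J. (2002), *Lectures on Discrete Geometry*, Springer.

Penzl, T. (2000), "Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case," *Systems & Control Letters*, 40, 139–144.

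Shapiro, A. (1982), "Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis," *Psychometrika*, 47, 187–199.

Shu, H. (2024), "D-CDLF: Decomposition of common and distinctive latent factors for multi-view high-dimensional data," arXiv:2407.00730.

Shu, H., Qu, Z., and Zhu, H. (2022), "D-GCCA: Decomposition-based generalized canonical correlation analysis for multi-view high-dimensional data," *Journal of Machine Learning Research*, 23(169), 1–64.

Shu, H., Wang, X., and Zhu, H. (2020), "D-CCA: A decomposition-based canonical correlation analysis for high-dimensional datasets," *Journal of the American Statistical Association*, 115, 292–306.

# Supplementary Material

## S.1 Propositions and Technical Proofs

We use Theorem 3.2 of Carlini, Catalisano and Geramita (2012) in the following form. If $m\ge r_1+r_2$, the quadratic forms on $\mathbb C^m$ that vanish on generic subspaces of dimensions $r_1,\dots,r_K$ form a space of dimension

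$$\max\left\{0,\ \binom{m+1}{2}-\sum_k\binom{r_k+1}{2}\right\}.\tag{S.1}$$

**Proposition S.1.** *The admissible integers are $0,1,\dots,\nu$, and $r_1\le\nu\le\nu_0$. Every $m$ with $r_1+r_2\le m\le\nu_0$ is admissible. If $K=2$, then $\nu=r_1$. If $K=3$, then $\nu=\max(r_1,\lceil N/2\rceil)$.*

*Proof.* Projecting the subspaces from $\mathbb R^m$ onto $\mathbb R^{m-1}$ shows that admissibility passes from $m$ to $m-1$. Taking $\mathcal V_1=\mathbb R^{r_1}$ gives $\nu\ge r_1$. Vanishing on $\mathcal V_k$ imposes at most $\binom{r_k+1}2$ linear conditions, so $\nu\le\nu_0$.

The absence of a nonzero vanishing form is a full-rank condition on a matrix whose entries are polynomial in the spanning vectors. It therefore holds for some real choice if and only if it holds generically, over either $\mathbb R$ or $\mathbb C$. Thus (S.1) gives the second assertion.

Let $m>r_1$. If $K=2$, multiply a nonzero linear form vanishing on $\mathcal V_1$ by one vanishing on $\mathcal V_2$. The product shows that $m$ is not admissible. If $K=3$ and $m>r_1+r_2$, the same argument applies to $\mathcal V_1+\mathcal V_2$ and $\mathcal V_3$, and such an $m$ exceeds $\lceil N/2\rceil$.

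It remains to treat $K=3$ and $r_1<m\le r_1+r_2$, with generic subspaces. Put $a=m-r_1$ and $b=m-r_2$, so $1\le a\le b$. Choose coordinates $(\xi,\eta,\zeta)$, with $\xi\in\mathbb R^a$ and $\eta\in\mathbb R^b$, such that $\mathcal V_1=\{\xi=0\}$ and $\mathcal V_2=\{\eta=0\}$. The forms vanishing on both subspaces are the bilinear forms $\xi^\top M\eta$.

If $b>r_3$, a nonzero linear form in $\eta$ vanishes on $\mathcal V_3$. Then $m$ is not admissible, and $a+b\ge r_3+2$.

If $b\le r_3$, the restrictions of $\xi$ and $\eta$ to $\mathcal V_3$ span spaces of dimensions $a$ and $b$. These spaces meet in dimension $\max(0,a+b-r_3)$. Extend a basis of the intersection to a basis of each space. The $ab$ products of basis elements are monomials in independent variables, and two of them coincide exactly when the intersection has dimension at least two.

Hence $m$ is admissible if and only if $a+b\le r_3+1$, that is, $m\le\lceil N/2\rceil$. ∎

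**Lemma S.1.** *Let $\Psi\succeq0$ and $\ell=\max\{n_+(\Sigma-\Psi),n_-(\Sigma-\Psi)\}$.*

*(a) Every splitting with $\operatorname{cov}(d)=\Psi$ has size at least $\ell$.*

*(b) If $\Sigma\succ0$, some splitting with $\operatorname{cov}(d)=\Psi$ satisfies (4) and has size $\ell$.*

*(c) Under the conditions stated for (7), that formula gives $\operatorname{cov}(z-c)=\Psi$.*

*Proof.* (a) The codimension of $U=\{u:u^\top c=0\}$ is the size. For $u\in U$ we have $u^\top z=u^\top d$, so $\Sigma-\Psi$ vanishes on $U$. Thus $U$ meets the positive and the negative spectral subspace of $\Sigma-\Psi$ only in zero.

(b) Bring $\Sigma-\Psi$ by congruence to a diagonal matrix with entries $1,-1,0$. Pair as many positive basis vectors as possible with negative ones. The sums of these pairs, together with the kernel, span a subspace $U$ of codimension $\ell$ on which $\Sigma-\Psi$ vanishes.

The map $\Psi^{1/2}u\mapsto\Sigma^{1/2}u$, for $u\in U$, is then a well-defined isometry. Extend it to an orthogonal matrix $O$, and let $d=\Psi^{1/2}O^\top\Sigma^{-1/2}z$. We have $\operatorname{cov}(d)=\Psi$, and $u^\top d=u^\top z$ for $u\in U$. The size is at most $\ell$, and equals $\ell$ by (a).

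(c) Put $\Pi=I-B\Gamma B^\top\Psi^{-1}$ and $w=\Delta^{1/2}B^\top\Sigma^{-1}z$, so that $z-c=\Pi z+B\Gamma^{1/2}w$. Since $\Pi B=0$, the rows of $\Pi$ lie in $\ker B^\top$. Hence

$$\Pi\Sigma\Pi^\top=\Pi\Psi\Pi^\top=\Psi-B\Gamma B^\top .$$

Also $\operatorname{cov}(w)=I$ and $\operatorname{cov}(\Pi z,w)=\Pi B\Delta^{1/2}=0$. Adding the covariances gives $\Psi$. ∎

Below, the subscript $*$ denotes the coordinates outside the first dataset. For $\Sigma\succ0$, let

$$S=\Sigma_{**}-\Sigma_{*1}\Sigma_{11}^{-1}\Sigma_{1*},\qquad \epsilon_0=\frac{1}{2\operatorname{tr}\Sigma^{-1}} .$$

Since $S^{-1}$ is a principal submatrix of $\Sigma^{-1}$, we have $\epsilon_0I\prec S\preceq\Sigma_{**}$.

**Lemma S.2.** *Let $\Sigma\succ0$, and partition the coordinates $*$ into sets $P$ and $Q$, either of which may be empty. Suppose that a block diagonal $\Psi_*\succ0$ satisfies*

$$(S-\Psi_*)_{PP}\succ0,\qquad(\Sigma_{**}-\Psi_*)_{QQ}\prec0 .$$

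*Then $G=\Sigma_{**}-\Psi_*$ is invertible, and $\Psi_1=\Sigma_{11}-\Sigma_{1*}G^{-1}\Sigma_{*1}$ is positive definite. For $\Psi=\operatorname{diag}(\Psi_1,\Psi_*)$,*

$$u^\top(\Sigma-\Psi)u=v^\top Gv,\qquad v=u_*+G^{-1}\Sigma_{*1}u_1 .\tag{S.2}$$

*Moreover, $\Sigma-\Psi$ has $|P|$ positive, $|Q|$ negative and $r_1$ zero eigenvalues.*

*Proof.* Both $G$ and $S-\Psi_*$ are positive definite on the coordinates $P$ and negative definite on the coordinates $Q$. Each is therefore invertible, with $|P|$ positive and $|Q|$ negative eigenvalues.

Inertia is additive under Schur complementation (Haynsworth, 1968). Apply this to $\Sigma-\operatorname{diag}(0,\Psi_*)$, pivoting once on $\Sigma_{11}$ and once on $G$. We obtain

$$r_1+n_+(S-\Psi_*)=n_+(G)+n_+(\Psi_1).$$

So $n_+(\Psi_1)=r_1$. Expanding $v^\top Gv$ gives (S.2), which implies the last assertion. ∎

**Proof of Theorem 1.** The space $\{u^\top z_k:u^\top c_k=0\}$ has codimension at most $L$ in $\operatorname{span}(z_k)$, and it is contained in $\operatorname{span}(d_k)$. Canonical correlations are the singular values of the cross-covariance matrix in orthonormal bases. Deleting a row or column increases no singular value, and leaves the $j$-th at least as large as the former $(j+1)$-th. The $j$-th canonical correlation of these two subspaces therefore lies between $\rho_{j+2L}$ and $\rho_j(d_1,d_2)$.

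For equality, work in canonical coordinates and apply (5) to pairs $2i-1$ and $2i$, for $i=1,\dots,L$. If $2L=r_{12}+1$, the last group contains a single pair, and we apply D-CCA to it. Leave all other coordinates unchanged. Different groups span orthogonal spaces. The splitting thus has size $L$, satisfies (2) and (4), and leaves exactly the correlations $\rho_{2L+1},\rho_{2L+2},\dots$. ∎

**Proof of Theorem 2.** Constraint (3) says that $\operatorname{cov}(d)\in\mathcal D_+$, so (i) follows from Lemma S.1. For the other parts, fix a partition of the coordinates $*$ with $|Q|=h$ and $|P|=N-r_1-h\in\{h-1,h\}$.

(ii) If $\dim\operatorname{span}(z)\le h$, take $c=z$. Otherwise, choose a vector $w$ of $h$ orthonormal variables in $\operatorname{span}(z)$ with $\operatorname{span}(z_P)\subseteq\operatorname{span}(w)$. Let $f$ be the residual of $z$ after projection on $\operatorname{span}(w)$, and let $\Omega=\operatorname{cov}(f)$. Then $f_P=0$. Take $t>\|\Omega_{QQ}\|_2$, put $R=(tI-\Omega_{QQ})^{1/2}$, and set

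$$d_P=0,\qquad d_Q=f_Q+Rw,\qquad d_1=f_1-\Omega_{1Q}R^{-1}w .$$

We obtain $\operatorname{cov}(d_Q)=tI$ and $\operatorname{cov}(d_1,d_Q)=0$. Every entry of $z-d$ lies in $\operatorname{span}(w)$, so this is a decomposition of size at most $h$.

(iii) Let $\Psi_*$ be diagonal, with entries $\epsilon_0$ on $P$ and $2\operatorname{tr}\Sigma$ on $Q$. Lemma S.2 gives $\Psi\succ0$. With $G$ and $v$ as in that lemma, define

$$M_+u=G_{PP}^{1/2}\bigl(v_P+G_{PP}^{-1}G_{PQ}v_Q\bigr),\qquad M_-u=\bigl(G_{QP}G_{PP}^{-1}G_{PQ}-G_{QQ}\bigr)^{1/2}v_Q .$$

By (S.2), $u^\top(\Sigma-\Psi)u=\|M_+u\|^2-\|M_-u\|^2$. The rows of $M_+$ and $M_-$ are jointly independent. Append a zero row to $M_+$ if $|P|=h-1$, and put $B=(M_+-M_-)^\top$.

Then $B$ has rank $h$, and $\Sigma-\Psi$ vanishes on $\ker B^\top$. Define $T_h(\Sigma)z=z-c$ by (7). The size is at most $h$, and it equals $h$ because $n_-(\Sigma-\Psi)=h$. The construction uses only inverses of invertible matrices and square roots of positive definite matrices, so it is smooth in $\Sigma$. ∎

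**Proof of Theorem 3.** Let $\theta=\{\varepsilon/(2K)\}^{1/2}$, and choose distinct $\theta_1,\dots,\theta_K\in(0,\theta]$. Put $\Theta=\operatorname{diag}(\theta_1I_{r_1},\dots,\theta_KI_{r_K})$. Let $J$ be the $N\times r_1$ matrix with blocks $J_k=[\,I_{r_k}\ \ 0\,]$, and define

$$\Sigma_0=\sum_{i\ge0}\Theta^iJJ^\top\Theta^i .$$

If $u^\top\Sigma_0u=0$, then $\sum_k\theta_k^iJ_k^\top u_k=0$ for all $i$. Invertibility of the Vandermonde matrix gives $J_k^\top u_k=0$ for every $k$, so $u=0$. Thus $\Sigma_0\succ0$, and

$$\{\Sigma:\Sigma_0\prec\Sigma\prec2\Sigma_0\}$$

is a nonempty open subset of $\mathcal P$.

Take $\Sigma$ in this set and a splitting of size $L<h$. Then $2L\le N-r_1-1$, so $s\ge1$. Consider the conditions

$$u^\top c=0,\qquad(\Theta^su)^\top c=0,\qquad J^\top\Theta^iu=0\quad(0\le i<s).$$

They amount to at most $2L+sr_1\le N-1$ linear equations, so they have a solution $u\ne0$. Put $v=\Theta^su$. The last conditions give $u^\top\Sigma_0u=v^\top\Sigma_0v$, and hence $u^\top\Sigma u\le2v^\top\Sigma v$. The first two give $u^\top d=u^\top z$ and $v^\top d=v^\top z$. By the Cauchy–Schwarz inequality,

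$$0<\operatorname{var}\Bigl(\sum_ku_k^\top d_k\Bigr)\le2\operatorname{var}\Bigl(\sum_k\theta_k^s\,u_k^\top d_k\Bigr)\le2K\theta^{2s}\sum_k\operatorname{var}(u_k^\top d_k).$$

Therefore $\alpha(d)\le2K\theta^{2s}\le\varepsilon^s<1$, and (3) fails. Together with Theorem 2(ii), this gives $L^*(\Sigma)=h$. ∎

**Proof of Corollary 1.** The assumptions give $n^{-1/2}\|Z\|_F=O_P(1)$ and $\|\widehat\Sigma-\Sigma\|_F=O_P(\delta_n)$. So $\widehat\Sigma\in\mathcal P$ with probability tending to one. On this event, $n^{-1}\widehat D\widehat D^\top=T_h(\widehat\Sigma)\widehat\Sigma T_h(\widehat\Sigma)^\top$ is block diagonal, $I-T_h(\widehat\Sigma)$ has rank $h$, and $\widehat Z$ has full row rank. The rate follows from the local Lipschitz continuity of $T_h$ and the identity

$$\widehat D-D=T_h(\widehat\Sigma)(\widehat Z-Z)+\{T_h(\widehat\Sigma)-T_h(\Sigma)\}Z .$$

By (6) and the Tarski–Seidenberg theorem, the finitely many level sets of $L^*$ are semialgebraic. Their boundaries form a closed null set, outside which $L^*$ is locally constant. ∎

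**Proof of Theorem 4.** Theorems 2 and 3 show that $h$ is the largest typical value.

*The smallest typical value.* For $\Psi\in\mathcal D$ and $B,H\in\mathbb R^{N\times\ell}$, let

$$F(\Psi,B,H)=\Psi+BH^\top+HB^\top .$$

We have $2(BH^\top+HB^\top)=(B+H)(B+H)^\top-(B-H)(B-H)^\top$. So by (6), a matrix $\Sigma\in\mathcal P$ satisfies $L^*(\Sigma)\le\ell$ exactly when $\Sigma=F(\Psi,B,H)$ for some $B,H$ and some $\Psi\in\mathcal D_+$.

The orthogonal complement of the image of the differential of $F$ consists of the symmetric matrices $W$ with zero diagonal blocks and $WB=WH=0$. Let the columns of $V\in\mathbb R^{N\times m}$ be a basis of $\ker[B\ H]^\top$, so $m\ge N-2\ell$. These matrices are exactly $W=VMV^\top$, where $M$ is symmetric and $V_kMV_k^\top=0$ for all $k$. The differential is therefore onto if and only if no nonzero quadratic form vanishes on the row spaces of all the $V_k$.

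If $N-2\ell>\nu$, the differential is nowhere onto. By Sard's theorem, $\{L^*\le\ell\}$ is null.

Now suppose that $0\le m=N-2\ell\le\nu$. Choose matrices $V_k\in\mathbb R^{r_k\times m}$ whose row spaces witness the admissibility of $m$. These spaces span $\mathbb R^m$, since otherwise the square of a linear form would vanish on all of them. So $V$ has rank $m$, and we can take the columns of $[B\ H]$ to be a basis of $\ker V^\top$.

The differential is onto at this $(B,H)$, whatever $\Psi$ is. It is therefore onto for generic $(B,H)$. Taking $\Psi=tI$ with $t$ large makes both $\Psi$ and $F(\Psi,B,H)$ positive definite. A submersion is an open map, so $\{L^*\le\ell\}$ contains a nonempty open set. This applies to $\ell=\lceil(N-\nu)/2\rceil$, which is thus the smallest typical value.

*Intermediate values.* Suppose that some $\ell$ strictly between the endpoints is not typical. Then $\mathcal A=\{L^*<\ell\}$ and $\mathcal B=\{L^*>\ell\}$ have positive measure and cover $\mathcal P$ up to a null set. By (6), a rank-one change of $\Sigma$ changes $L^*$ by at most one. It cannot lead from $\mathcal A$ to $\mathcal B$.

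Use coordinates with respect to a basis of the symmetric matrices that consists of rank-one matrices. Draw two independent uniform points from an open coordinate box in $\mathcal P$, and turn the first into the second one coordinate at a time. Every intermediate point is uniform on the box, so almost surely all of them lie in $\mathcal A\cup\mathcal B$. The two original points then lie in the same set almost surely.

Hence each such box lies, up to a null set, in $\mathcal A$ or in $\mathcal B$. Overlapping boxes are of the same type, and $\mathcal P$ is connected. So one of $\mathcal A$ and $\mathcal B$ is null, a contradiction. ∎

**Proof of Theorem 5.** Write $r=r_K$, and recall that $\mathcal F\subseteq\{L^*\le r\}$. We use the following sufficient condition for $\Sigma\in\mathcal F$.

> (A) There are $\Psi\in\mathcal D$ with $\Psi\succ0$ and $B\in\mathbb R^{N\times r}$ such that $n_+(\Sigma-\Psi)=r$, the matrix $\Sigma-\Psi$ vanishes on $\ker B^\top$, and every block $B_k$ has rank $r$.

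Under (A), formula (7) gives a decomposition with $c_k=B_kg$ for a random $r$-vector $g$. Since each $B_k$ has full column rank, $\operatorname{span}(c_k)=\operatorname{span}(g)$ for all $k$.

*Step 1: a criterion for positive measure.* If $N-2r>\nu$, then $\{L^*\le r\}$ is null by Theorem 4. Suppose that $N-2r\le\nu$, and use the map $F$ above with $\ell=r$. For generic $(B,H)$, the differential is onto, $[B\ H]$ has rank $2r$, and every $B_k$ has rank $r$. The triples with these properties and with $\Psi\succ0$ and $F(\Psi,B,H)\succ0$ form a nonempty open set. Its image is open and satisfies (A).

*Step 2: the rank profiles that meet the criterion.* For $K=2$, the inequality $N-2r\le\nu$ always holds. For $K=3$, Proposition S.1 shows that it holds exactly when $r_2=r$ or $N\le4r+1$.

Let $K\ge4$, and suppose that it holds. The submatrix of $\Sigma-\Psi$ with rows from datasets 2 and 3 and columns from datasets 1 and 4 does not depend on $\Psi$. For almost every $\Sigma$, its rank is $\min(r_2+r_3,r_1+r_4)\ge r_2+r$. On the set $\{L^*\le r\}$, which has positive measure, its rank is at most $2r$ by (6). Hence $r_2=\dots=r_K=r$.

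Now $N-2r=r_1+(K-3)r$, and $N-2r\le\nu_0$ is equivalent to

$$(K-3)\{(K-3)r+2r_1+1\}\le(K-1)(r+1).\tag{S.3}$$

For $K\ge5$, the left side is at least $2(K-1)r+2$, so (S.3) fails. For $K=4$, it says that $r_1\le r+1$. Conversely, if $K=4$, $r_2=r$ and $r_1\le r+1$, then $N-2r=r_1+r_2\le\nu_0$. This integer is admissible by Proposition S.1. We have proved (iii), and that $\mathcal F$ contains an open set in cases (i) and (ii).

*Step 3: the complement.* In case (ii) we have $h>r$. By Theorem 3, $\{L^*>r\}$ contains a nonempty open set. This completes (ii).

*Step 4: full measure.* For $K=2$, use Theorem 1. Let $K=3$, $r_2=r_3=r$ and $\operatorname{rank}\Sigma_{13}=r$. For $t>0$, put

$$X_3=\Sigma_{33}-\epsilon_0I\succ0,\qquad X_2=-t^{-2}X_3-t^{-1}(\Sigma_{23}+\Sigma_{32}).$$

For small $t$ we have $X_2\prec0$. Apply Lemma S.2 with $\Psi_*=\operatorname{diag}(\Sigma_{22}-X_2,\ \epsilon_0I)$, taking $P$ to be the third dataset and $Q$ the second. It gives $\Psi\succ0$ such that $\Sigma-\Psi$ has $r$ positive, $r$ negative and $r_1$ zero eigenvalues. Define

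$$E=\begin{bmatrix}0\\tI_r\\I_r\end{bmatrix},\qquad B=(\Sigma-\Psi)E=\begin{bmatrix}\Sigma_{13}+t\Sigma_{12}\\-t^{-1}X_3-\Sigma_{32}\\X_3+t\Sigma_{32}\end{bmatrix}.$$

All three blocks of $B$ have rank $r$ for small $t$. The choice of $X_2$ gives $E^\top(\Sigma-\Psi)E=0$. Thus $\ker B^\top$ contains both $\ker(\Sigma-\Psi)$ and the column space of $E$. Their sum is direct because $B$ has rank $r$. It has dimension $r_1+r=N-r$, so it equals $\ker B^\top$. The matrix $\Sigma-\Psi$ vanishes on this sum, and (A) holds. ∎

**Proof of Theorem 6.** A contractive decomposition has $\Psi=\operatorname{cov}(d)\preceq I$. Hence $n_+(\Sigma-\Psi)\ge n_+(\Sigma-I)=\kappa$, and Lemma S.1(a) gives the lower bound.

Let $L=\max(\kappa,\lfloor N/2\rfloor)$. Since $\operatorname{tr}\Sigma=N$, we have $L<N$. The $(L+1)$-th largest eigenvalue $\mu$ of $\Sigma$ lies in $(0,1]$, and

$$n_+(\Sigma-\mu I)\le L,\qquad n_-(\Sigma-\mu I)\le N-L-1\le L .$$

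Lemma S.1(b) gives $L^\circ\le L$. Next, Lemma S.2 with $Q=\varnothing$ and $\Psi_*=\epsilon_0I$ gives $\Psi\succ0$ such that $\Sigma-\Psi$ is positive semidefinite of rank $N-r_1$. Its diagonal blocks are positive semidefinite too, so $L^\circ\le N-r_1$.

With $J$ as in the proof of Theorem 3, the matrix $(1+t)I-tJJ^\top$ has identity diagonal blocks and is positive definite for small $t>0$. It has eigenvalue $1+t$ on $\ker J^\top$, which has dimension $N-r_1$. So $\kappa\ge N-r_1$ near this matrix, and $L^\circ=N-r_1$ there.

For $K=2$, the eigenvalues of $\Sigma$ other than one are $1\pm\rho_j$ for $j\le r_{12}$. Thus $\kappa=r_{12}$. D-CCA has size $r_{12}$. In canonical coordinates its $\operatorname{cov}(d_k)$ is diagonal with entries $1-\rho_j$, so it is contractive. ∎

**Proof of Theorem 7.** By equivariance, $T(\Sigma)$ commutes with every allowed $M$ that satisfies $M\Sigma M^\top=\Sigma$.

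(i) Size is unchanged by a change of bases, so we may use canonical coordinates. Changing the sign of both variables in the $j$-th pair fixes $\Sigma$. Hence $T(\Sigma)$ has a separate $2\times2$ diagonal block for each pair $j\le r_{12}$. No such block is the identity, because $\rho_j>0$. So $\operatorname{rank}\{I-T(\Sigma)\}\ge r_{12}$.

(ii) The claim is trivial for $r=1$. Suppose first that $r=2q$, and identify $\mathbb R^N$ with $\mathbb C^K\otimes\mathbb C^q$. Let $C$ be a Hermitian circulant $K\times K$ matrix with distinct positive eigenvalues $\lambda_1,\dots,\lambda_K$. Let $\Sigma$ be $C\otimes I$, regarded as a real symmetric matrix.

This $\Sigma$ is fixed by the cyclic shift of the datasets, and by $I\otimes U$ for every unitary $U$. Taking $U=\mathrm iI$ shows that $T(\Sigma)$ is complex linear. The remaining symmetries then give $T(\Sigma)=T_0\otimes I$ with $T_0$ circulant.

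The matrix $T_0CT_0^{\mathsf H}$ is circulant, and it is diagonal by (3). So it equals $\psi I$ for a scalar $\psi$. In the Fourier basis, the eigenvalues $\tau_j$ of $T_0$ satisfy $|\tau_j|^2\lambda_j=\psi$. Since the $\lambda_j$ are distinct, at most one $\tau_j$ equals one. The real rank of $I-T(\Sigma)$ is therefore at least $2q(K-1)$.

For $r=2q+1$, append to each dataset a standardized coordinate uncorrelated with all others. Changing the sign of all the new coordinates fixes $\Sigma$. So $T(\Sigma)$ does not mix old and new coordinates, and the argument above applies to the old ones.

Finally, rank is lower semicontinuous. For a continuous rule, the bound thus holds on a neighborhood of $\Sigma$. ∎
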